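# OVERLAPPING DDMS ON STRIPS FOR THE ISOTROPIC ROF MODEL: CONVERGENCE RATES UNIFORM IN THE REGULARIZATION PARAMETER AND THE OVERLAP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The published convergence bounds for overlapping domain decomposition methods (DDMs) for the dual Rudin–Osher–Fatemi (ROF) model deteriorate as the regularization parameter $\lambda$ grows or the overlap $\delta$ shrinks. We remove both dependences, on a rectangle, without a coarse mesh. The constraint $|\mathbf p|\le1$ is decomposed in direction as well as in position: the unit disc is a Minkowski sum of $M$ thin lenses, and each lens is carried by strips of width $2\delta$ parallel to its axis. The best stability constant of this decomposition is of order $1+L/(\delta M^2)$, where $L$ is the shorter side of the rectangle. For $M\ge(L/\delta)^{1/2}$, any image $g\in L^2$ and exact local solves, an accelerated successive method in random order has root mean square error at most $C\|g\|/n$ after $n$ iterations. A deterministic parallel method has error at most $C\|g\|n^{-2/3}$. The constant depends only on the aspect ratio, and one iteration consists of $M$ sweeps over the image. When the strips shrink to lines, $O(\varepsilon^{-2})$ sweeps of one-dimensional problems give root mean square error $\varepsilon\|g\|$, for every $\lambda$. The analysis is in the continuous setting.

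*Key words and phrases.* Dual ROF model, subspace correction, unit decomposition, Crofton formula, convergence rate.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^2$ be a rectangle and $g\in L^2(\Omega)$ a noisy image. The ROF model [19] takes as the restored image the solution $u^*$ of

$$\min_{u\in BV(\Omega)}\Big\{\lambda\int_\Omega|Du|+\frac12\|u-g\|^2\Big\},\tag{1.1}$$

where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L^2$ norm. Its dual problem [5] is

$$\min_{\mathbf p\in K}\big\{D(\mathbf p):=\|\lambda\operatorname{div}\mathbf p-g\|^2\big\},\qquad K:=\{\mathbf p\in H_0(\operatorname{div};\Omega):|\mathbf p|\le1\}.\tag{1.2}$$

Every minimizer $\mathbf p^*$ gives $u^*=g-\lambda\operatorname{div}\mathbf p^*$. Since $\lambda\operatorname{div}\mathbf p^*$ is the projection of $g$ onto a convex set containing $0$,

$$\|\lambda\operatorname{div}\mathbf p^*\|\le\|g\|,\qquad \|g-\lambda\operatorname{div}\mathbf p-u^*\|^2\le D(\mathbf p)-D(\mathbf p^*)\quad(\mathbf p\in K).\tag{1.3}$$

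Chang, Tai, Wang and Yang [7], building on the constraint decomposition of Tai [20], wrote $K$ as a sum of the sets $\{|\mathbf p|\le\theta_j\}$, where $\{\theta_j\}$ is a partition of unity. For parallel and successive subspace correction (PSC and SSC) based on this *unit decomposition*, they proved $\|u^n-u^*\|\le Cn^{-1/2}$. Their constant contains the factor $\lambda|\Omega|^{1/2}/\delta$, and their experiments confirm the sensitivity to $\lambda$. They proposed a coarse mesh correction as the way to make the method robust for large $\lambda$.

Related work falls into three groups.

- *Decomposition into blocks.* Hintermüller and Langer [14] introduced nonoverlapping dual methods, and Lee and Park [16] obtained the energy rate $O(n^{-2})$ on a fixed pixel grid. With overlap, Park [17] proved linear decay down to a threshold $O(|\Omega|/\delta^2)$ and studied acceleration in [18]. Hilb and Langer [13] treated general operators and inexact solves. The constants in these bounds depend on the decomposition. A coarse correction for the primal problem appears in [21].
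- *Decomposition into lines.* For the anisotropic total variation, splitting into rows and columns is well established [1, 6]. Each sub-problem is solved exactly by a taut-string algorithm [10]. Crofton's formula has been used to approximate the Euclidean perimeter with finitely many directions [3].
- *Global solvers.* Jacobs, Léger, Li and Osher [15] obtained a grid-independent rate for (1.1) with one Poisson solve per step. For bounded images their bound gives $L^2$ error $\varepsilon$ in $O(\varepsilon^{-3})$ steps. For total variation on graphs there are also almost-linear-time flow algorithms [8], with which we do not compete in operation count.

The factor $\lambda/\delta$ comes from the last term in

$$\operatorname{div}(\theta\mathbf q)=\theta\operatorname{div}\mathbf q+\nabla\theta\cdot\mathbf q.$$

This term is small if the subdomain is a strip and $\mathbf q$ points almost along it. We therefore first split $\mathbf p$ into fields that are nearly parallel to $M$ fixed directions. It is not evident that this can be done, because the divergence of a single component of $\mathbf p$ is in general only a distribution. Our main tool, Lemma 3.1, shows that after a divergence-free change of a periodic field, *every* Minkowski splitting of the constraint can be realized with

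$$\Big\|\sum_j|\operatorname{div}\mathbf q_j|\Big\|\le\sqrt2\,\|\operatorname{div}\mathbf p\|,$$

whatever the number of summands.

For a splitting into lenses, the transverse components add up to only $O(M^{-2})$. Hence $M\approx(L/\delta)^{1/2}$ directions compensate for the overlap, and we show that this number is necessary for the stability of our decomposition. The resulting one-level methods converge to the exact isotropic minimizer, at rates independent of $\lambda$, $\delta$ and the number of subdomains. We know of no earlier published rate of this kind. The price is that the subdomains are long and that each point is covered $O(M)$ times; Corollary 3.1 accounts for this cost.

Several ingredients are known. The integral identity in Lemma 3.1 is classical [12] and underlies the second-order estimates of Cianchi and Maz'ya [9]. The lemma is related to Brezis' acute-angle criterion for sums of monotone operators [4]. The acceleration scheme is that of Fercoq and Richtárik [11], and comparison with an approximate minimizer is used as in [15]. What is new is the decomposition, its stability estimate, and the rates that follow.

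Section 2 defines the decomposition and the algorithms, and Section 3 proves the rates. Section 4 describes the sub-problems and gives lower bounds. Section 5 concludes.

## 2. THE OVERLAPPING DOMAIN DECOMPOSITION ALGORITHMS

Let $\Omega=(0,L_1)\times(0,L_2)$ and $L=\min\{L_1,L_2\}$. Throughout, $C$ and $c$ denote positive constants that depend only on the aspect ratio of $\Omega$. A field $\mathbf p\in H(\operatorname{div};\Omega)$ belongs to $H_0(\operatorname{div};\Omega)$ exactly when $\int\mathbf p\cdot\nabla v=-\int v\operatorname{div}\mathbf p$ for all $v\in H^1(\Omega)$.

### 2.1. General setup

**Directions.** Let $M\ge2$ be a power of two and $\beta=\pi/(2M)$. For $0\le j<M$, put $\mathbf e_j=(\cos2j\beta,\sin2j\beta)$, and let $\mathbf e_j^\perp$ be its rotation by $\pi/2$. Define a lens and its axis by

$$Z_j=\{\mathbf z:(\mathbf z\cdot\mathbf e_j)^2+(|\mathbf z\cdot\mathbf e_j^\perp|+\cos\beta)^2\le1\},\qquad I_j=\{t\mathbf e_j:|t|\le\sin\beta\}.\tag{2.1}$$

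Thus $Z_j$ is the intersection of the unit discs centred at $\pm\cos\beta\,\mathbf e_j^\perp$. Its points satisfy $|\mathbf z|\le\sin\beta$ and $|\mathbf z\cdot\mathbf e_j^\perp|\le1-\cos\beta$. With $V_j=\{\xi:|\xi\cdot\mathbf e_j|<|\xi|\sin\beta\}$, its support function is

$$h_j(\xi)=\begin{cases}|\xi|-\cos\beta\,|\xi\cdot\mathbf e_j^\perp|,&\xi\in V_j,\\ \sin\beta\,|\xi\cdot\mathbf e_j|,&\xi\notin V_j.\end{cases}\tag{2.2}$$

**Proposition 2.1.** *Let $B$ be the closed unit disc. Then*

$$\sum_jZ_j=B,\qquad \sum_jI_j\supset(\cos\beta)B,\qquad \sum_j|\nabla h_j(\xi)\cdot\mathbf e_j^\perp|\le1-\cos\beta\quad(\xi\ne0).\tag{2.3}$$

*Proof.* Direct integration gives

$$h_j(\xi)=\frac12\int_{(2j-1)\beta}^{(2j+1)\beta}|\xi\cdot(\cos\varphi,\sin\varphi)|\,d\varphi .$$

Hence $\sum_jh_j(\xi)=|\xi|$, which is the first claim.

The double cones $V_j$ are disjoint, and their closures cover the plane. Let the unit vector $\xi\in\overline{V_j}$ make the angle $\psi\in[0,\beta]$ with $\pm\mathbf e_j^\perp$. By (2.2), the support function of $\sum_lI_l$ at $\xi$ is

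$$1-h_j(\xi)+\sin\beta\sin\psi=\cos(\beta-\psi)\ge\cos\beta.$$

This proves the second claim. Finally, $\nabla h_j(\xi)\in Z_j$ is one of the tips $\pm\sin\beta\,\mathbf e_j$ unless $\xi\in V_j$. So the last sum in (2.3) has at most one nonzero term. □

**Boundary.** Oblique strips must be reflected at $\partial\Omega$, which we arrange by mirror padding. Let $R:\mathbb R^2\to\overline\Omega$ be the folding map: its $l$-th component is the even, $2L_l$-periodic function of $y_l$ that equals $y_l$ on $[0,L_l]$. Its Jacobian $R'$ takes values in the group $G=\{\operatorname{diag}(\pm1,\pm1)\}$. Put

$$\Omega'=\prod_{l=1}^2\Big(-\frac{L_l}2,\frac{3L_l}2\Big),\qquad \chi(y)=\prod_{l=1}^2\Big(1-\frac{|y_l-L_l/2|}{L_l}\Big)_+ .$$

Almost every $x\in\Omega$ has four preimages in $\Omega'$, and the values of $\chi$ at these points add up to one. Also $|\nabla\chi|\le\sqrt2/L$. For functions and fields vanishing outside $\Omega'$, define

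$$(Fa)(x)=\sum_{Ry=x}a(y),\qquad (F\mathbf q)(x)=\sum_{Ry=x}R'(y)\mathbf q(y).$$

If such a field $\mathbf q$ lies in $H(\operatorname{div};\mathbb R^2)$, testing it against $v\circ R$ with $v\in H^1(\Omega)$ shows that

$$F\mathbf q\in H_0(\operatorname{div};\Omega),\qquad \operatorname{div}F\mathbf q=F\operatorname{div}\mathbf q.\tag{2.4}$$

**Strips.** For $0<\delta\le L$ and $i\in\mathbb Z$, let

$$t_{j,i}(y)=\Big(1-\Big|\frac{y\cdot\mathbf e_j^\perp}{\delta}-i\Big|\Big)_+,\qquad \theta_{j,i}=\chi\,t_{j,i},\qquad S_{j,i}=\{\theta_{j,i}>0\}.$$

We keep only the finitely many nonempty strips $S_{j,i}$. Each has area $O(L\delta)$, and $\sum_i\theta_{j,i}=\chi$ for every $j$. The local constraint sets are

$$K_{j,i}=\{\mathbf q\in H(\operatorname{div};\mathbb R^2):\mathbf q(y)\in\theta_{j,i}(y)Z_j\ \text{a.e.}\}.\tag{2.5}$$

We also allow $\delta=0$. In that case there is a single index $i=0$, we set $t_{j,0}\equiv1$, and $Z_j$ is replaced by $I_j$ in (2.5). The corresponding sub-problems decouple into lines (Section 4.1).

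If $\mathbf q_{j,i}\in K_{j,i}$, then $|\sum_{j,i}\mathbf q_{j,i}|\le\chi$ by (2.3). Hence, by (2.4),

$$F\sum_{j,i}\mathbf q_{j,i}\in K.\tag{2.6}$$

### 2.2. Formulation of DDMs

Both algorithms store local fields $\mathbf q^k_{j,i}\in K_{j,i}$, their sum $\mathbf r^k=F\sum_{j,i}\mathbf q_{j,i}^k$, and an iterate $\mathbf p^k$. All are zero for $k=0$. Given $s_0\ge1$, let

$$s_{k+1}=\tfrac12+\sqrt{\tfrac14+s_k^2}.$$

A *step with a set $J$ of directions* consists of the following operations.

1. Form $\bar{\mathbf p}^k=(1-s_k^{-1})\mathbf p^k+s_k^{-1}\mathbf r^k$ and $w^k=g-\lambda\operatorname{div}\bar{\mathbf p}^k$.
2. For all $j\in J$ and all $i$, independently, find
$$\mathbf q_{j,i}^{k+1}\in\operatorname*{arg\,min}_{\mathbf q\in K_{j,i}}\int_{S_{j,i}}\Big(\lambda\operatorname{div}(\mathbf q-\mathbf q^k_{j,i})-\frac{s_k}{8M}\,w^k\circ R\Big)^2dy.\tag{2.7}$$
Leave the other local fields unchanged.
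3. Set $\mathbf p^{k+1}=\bar{\mathbf p}^k+\dfrac{s_0}{s_k}(\mathbf r^{k+1}-\mathbf r^k)$.

A minimizing sequence for (2.7) is bounded in $H(\operatorname{div})$, so a minimizer exists. Its divergence is unique.

---

**Algorithm I: Parallel Subspace Correction (PSC).** Take $s_0=1$. Use all $M$ directions in every step. One iteration is one step.

---

**Algorithm II: Successive Subspace Correction (SSC).** Take $s_0=M$. In every step use one direction, drawn uniformly and independently of earlier steps. One iteration is $M$ steps.

---

**Remark 2.1.** We call the solution of (2.7) for one direction and all $i$ a *sweep*. Its sub-problems are independent and have total area at most $8|\Omega|$. An iteration of either algorithm consists of $M$ sweeps. These are simultaneous in Algorithm I and consecutive in Algorithm II. There is no coarse problem, and no step size depends on $g$ or $\lambda$.

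## 3. CONVERGENCE RATE ANALYSIS

### 3.1. Main results

After $n$ iterations, put

$$u^n=g-\lambda\operatorname{div}\mathbf p^{ns_0},\qquad \zeta_n=\mathbb E\,D(\mathbf p^{ns_0})-D(\mathbf p^*).$$

The expectation is trivial for Algorithm I.

**Theorem 3.1.** *Let $g\in L^2(\Omega)$, $\lambda>0$ and $0\le\delta\le L$, and let $M\ge2$ be a power of two. All iterates $\mathbf p^k$ lie in $K$, and $\mathbb E\|u^n-u^*\|^2\le\zeta_n$.*

*(i) If $\delta M^2\ge L$, then for all $n\ge1$,*

$$\zeta_n\le C\|g\|^2\min\{n^{-4/3},Mn^{-2}\}\qquad\text{for Algorithm I},\tag{3.1}$$

$$\zeta_n\le C\|g\|^2n^{-2}\qquad\text{for Algorithm II}.\tag{3.2}$$

*(ii) For arbitrary $\delta$ and $M$, including $\delta=0$, the same bounds hold with $C\|g\|^2M^{-2}$ added to the right-hand sides.*

*The constant $C$ depends only on the aspect ratio of $\Omega$.*

The rates rest on the following stable decomposition.

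**Theorem 3.2.** *Let $\mathbf p\in K$.*

*(a) If $\delta>0$, there are $\mathbf q_{j,i}\in K_{j,i}$ with $\operatorname{div}F\sum_{j,i}\mathbf q_{j,i}=\operatorname{div}\mathbf p$ and*

$$\Big\|\sum_{j,i}|\operatorname{div}\mathbf q_{j,i}|\Big\|_{L^2(\Omega')}\le C\Big(1+\frac{L}{\delta M^2}\Big)\|\operatorname{div}\mathbf p\|.\tag{3.3}$$

*(b) Let $\delta\ge0$, and let $m$ be a power of two with $2\le m\le M$. There are $\mathbf q_{j,i}\in K_{j,i}$ with $\operatorname{div}F\sum_{j,i}\mathbf q_{j,i}=\cos\frac{\pi}{2m}\operatorname{div}\mathbf p$ and*

$$\sum_{j,i}\|\operatorname{div}\mathbf q_{j,i}\|^2_{L^2(\Omega')}\le C\,\frac mM\,\|\operatorname{div}\mathbf p\|^2.\tag{3.4}$$

Proposition 4.1 shows that the factor in (3.3) is optimal up to the value of $C$. Theorem 3.1 has the following immediate consequence for the cost.

**Corollary 3.1.** *Let $0<\varepsilon<1$, and let $M\ge2$ be the smallest power of two with $M\ge\min\{(L/\delta)^{1/2},\varepsilon^{-1}\}$, where $L/0=\infty$. Then $\mathbb E\|u^n-u^*\|^2\le\varepsilon^2\|g\|^2$ can be guaranteed, with $M$ enlarged by at most a constant factor, using*

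- *$C\varepsilon^{-1}\min\{(L/\delta)^{1/2},\varepsilon^{-1}\}$ sweeps of Algorithm II, or*
- *$C\varepsilon^{-1}\min\{(L/\delta)^{1/4},\varepsilon^{-1/2}\}$ parallel steps of Algorithm I.*

**Remark 3.1.** For $\lambda$ comparable to $\|g\|$, the bound of [7] requires of order $(L/\delta)^2\varepsilon^{-2}$ iterations. Both counts above stay bounded as $\delta\to0$ and $\lambda\to\infty$. Thus the uniformity in Theorem 3.1 does not come from hiding the parameters in the cost of an iteration.

### 3.2. Some lemmas

Let $\mathbb T=\mathbb R^2/(2L_1\mathbb Z\times2L_2\mathbb Z)$. The rectangle $\Omega'$ is a fundamental domain of this torus.

**Lemma 3.1.** *Let $Y_1,\dots,Y_N\subset\mathbb R^2$ be nonempty compact convex sets with support functions $\eta_1,\dots,\eta_N$. Let $\Gamma\subset\prod_lY_l$ be the closed convex hull of the points $(\nabla\eta_1(\xi),\dots,\nabla\eta_N(\xi))$, taken over those $\xi$ at which all $\eta_l$ are differentiable.*

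*Suppose that $\mathbf p:\mathbb T\to\sum_lY_l$ is measurable and $f=\operatorname{div}\mathbf p\in L^2(\mathbb T)$. Then there are fields $\mathbf q_l$ on $\mathbb T$ with $(\mathbf q_1,\dots,\mathbf q_N)\in\Gamma$ a.e. and*

$$\sum_l\operatorname{div}\mathbf q_l=f,\qquad \Big\|\sum_l|\operatorname{div}\mathbf q_l|\Big\|_{L^2(\mathbb T)}\le\sqrt2\,\|f\|_{L^2(\mathbb T)}.\tag{3.5}$$

*Proof.* All norms and integrals in this proof are over $\mathbb T$.

*Regularization.* Let $\eta_l^\epsilon$ be the convolution of $\eta_l$ with a smooth, even probability density supported in $\epsilon B$. It is smooth and convex, with bounded Hessian. Put

$$\eta=\sum_l\eta_l,\qquad \eta^\epsilon=\sum_l\eta_l^\epsilon,\qquad H(\xi)=\eta^\epsilon(\xi)+\frac\epsilon2|\xi|^2.$$

Let $v=v_\epsilon\in H^1(\mathbb T)$ minimize $\int\big(H(\nabla v)+\frac12v^2+fv\big)$. Then

$$\operatorname{div}\boldsymbol\sigma=f+v,\qquad \boldsymbol\sigma:=\nabla H(\nabla v).\tag{3.6}$$

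Let $\kappa$ be the Lipschitz constant of $\eta$. Convexity and Jensen's inequality give

$$\nabla\eta^\epsilon(\xi)\cdot\xi\ge\eta^\epsilon(\xi)-\eta^\epsilon(0)\ge\eta(\xi)-\kappa\epsilon.$$

Since $\eta$ is the support function of $\sum_lY_l$, we also have $-\int fv=\int\mathbf p\cdot\nabla v\le\int\eta(\nabla v)$. Testing (3.6) with $v$ therefore yields

$$\|v\|^2+\epsilon\|\nabla v\|^2\le\kappa\epsilon|\mathbb T|.\tag{3.7}$$

The Hessian of $H$ is bounded and at least $\epsilon I$. Difference quotients in (3.6) thus give $v\in H^2(\mathbb T)$, and so $\boldsymbol\sigma\in H^1(\mathbb T)^2$.

*A pointwise inequality.* Define

$$\mathbf q_l^\epsilon=\nabla\eta_l^\epsilon(\nabla v),\qquad W_l=\nabla^2\eta_l^\epsilon(\nabla v),\qquad W=\nabla^2H(\nabla v)=\sum_lW_l+\epsilon I.$$

The tuple $(\mathbf q_l^\epsilon)_l$ is an average of points of $\Gamma$, so it lies in $\Gamma$. Consider the symmetric matrices

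$$U=W^{1/2}(\nabla^2v)W^{1/2},\qquad P_l=W^{-1/2}W_lW^{-1/2}.$$

They satisfy $P_l\ge0$, $\sum_lP_l\le I$, and

$$\operatorname{div}\mathbf q_l^\epsilon=\operatorname{tr}(W_l\nabla^2v)=\operatorname{tr}(P_lU).$$

With $|U|=(U^2)^{1/2}$ we have $|U|\pm U\ge0$, and hence $|\operatorname{tr}(P_lU)|\le\operatorname{tr}(P_l|U|)$. Summing over $l$ gives

$$\sum_l|\operatorname{div}\mathbf q_l^\epsilon|\le\operatorname{tr}|U|\le\big(2\operatorname{tr}U^2\big)^{1/2}.\tag{3.8}$$

*Integration.* The Jacobian of $\boldsymbol\sigma$ is $W\nabla^2v$, which is similar to $U$. Parseval's identity on $\mathbb T$ gives

$$\int\operatorname{tr}U^2=\int\sum_{a,b}\partial_a\sigma_b\,\partial_b\sigma_a=\int(\operatorname{div}\boldsymbol\sigma)^2=\|f+v\|^2.$$

Together with (3.8), this proves $\big\|\sum_l|\operatorname{div}\mathbf q_l^\epsilon|\big\|\le\sqrt2\,\|f+v\|$.

*Passage to the limit.* By (3.7), $v\to0$ and $\epsilon\nabla v\to0$ in $L^2$ as $\epsilon\to0$. Hence

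$$\sum_l\operatorname{div}\mathbf q_l^\epsilon=f+v-\operatorname{div}(\epsilon\nabla v)\longrightarrow f$$

in distributions. The fields $\mathbf q_l^\epsilon$ are bounded in $H(\operatorname{div};\mathbb T)$, so they converge weakly along a subsequence. The constraint given by $\Gamma$ is closed and convex, and the norm in (3.5) is weakly lower semicontinuous. The limits therefore have all the stated properties. □

The next fact is standard; compare [2].

**Lemma 3.2.** *For every $\mathbf p\in K$ there is $\mathbf p'\in H_0(\operatorname{div};\Omega)$ with the same divergence and $|\mathbf p'|\le\min\{1,C\|\operatorname{div}\mathbf p\|\}$ a.e.*

*Proof.* Let $f=\operatorname{div}\mathbf p$, which has mean zero. The Sobolev–Poincaré inequality $\|v-\bar v\|\le C\|\nabla v\|_{L^1}$, with $\bar v$ the mean of $v$, is scale invariant in the plane. It gives $|\int fv|\le C\|f\|\,\|\nabla v\|_{L^1}$.

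By the Hahn–Banach theorem, the functional $\nabla v\mapsto-\int fv$ on gradients of $H^1(\Omega)$ functions is represented by a field bounded by $C\|f\|$. This field lies in $H_0(\operatorname{div};\Omega)$ and has divergence $f$. Take it if $C\|f\|<1$, and take $\mathbf p$ otherwise. □

The following estimate is a version of [11, Theorem 3]. We give the proof because our comparison field need not be a minimizer.

**Lemma 3.3.** *All iterates $\mathbf p^k$ lie in $K$. Let $\mathbf q_{j,i}\in K_{j,i}$ be arbitrary, and put*

$$\mathbf q=F\sum_{j,i}\mathbf q_{j,i},\qquad \mathcal N=\lambda^2\sum_{j,i}\|\operatorname{div}\mathbf q_{j,i}\|^2.$$

*Then for $n\ge1$,*

$$\mathbb E\,D(\mathbf p^{ns_0})-D(\mathbf q)\le\frac{4}{(n+1)^2}\Big[\Big(1-\frac1{s_0}\Big)\|g\|^2+\frac{8M}{s_0}\,\mathcal N\Big].\tag{3.9}$$

*Proof. Feasibility.* By (2.6), $\mathbf r^k\in K$. We claim that $\mathbf p^k$ is a convex combination of $\mathbf r^0,\dots,\mathbf r^k$ in which $\mathbf r^k$ has weight at least $s_0/s_k$. This is true for $k=0$. In

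$$\mathbf p^{k+1}=\Big(1-\frac1{s_k}\Big)\mathbf p^k-\frac{s_0-1}{s_k}\mathbf r^k+\frac{s_0}{s_k}\mathbf r^{k+1},$$

the total weight of $\mathbf r^k$ is then at least $(1-s_0/s_k)/s_k\ge0$. The weight of $\mathbf r^{k+1}$ is at least $s_0/s_{k+1}$. The claim follows by induction.

*One step.* In the Hilbert space $\bigoplus_{j,i}L^2(S_{j,i})$, let

$$z^k=(\lambda\operatorname{div}\mathbf q^k_{j,i})_{j,i},\qquad a=(\lambda\operatorname{div}\mathbf q_{j,i})_{j,i},\qquad Tz=F\sum_{j,i}z_{j,i}.$$

Thus $\|a\|^2=\mathcal N$. Each direction contributes at most eight terms to $Tz$ at a given point. Hence $\|Tz\|^2\le8\|z\|^2$ if $z$ involves one direction, and $\|Tz\|^2\le8M\|z\|^2$ in general.

Fix $k$, and write $s=s_k$, $w=w^k$ and $z=z^k$. Let $\hat z$ be the result of applying (2.7) in all directions. Since $T^*w$ consists of the restrictions of $w\circ R$, the point $\hat z$ minimizes

$$\Phi(b)=-\frac2s\langle w,T(b-z)\rangle+\frac{8M}{s^2}\|b-z\|^2$$

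over the convex set $\prod_{j,i}\lambda\operatorname{div}K_{j,i}$. Consequently

$$\Phi(\hat z)\le\Phi(a)-\frac{8M}{s^2}\|a-\hat z\|^2.\tag{3.10}$$

Let $\mathbb E_k$ denote expectation given the first $k$ steps. In both algorithms each direction is updated with probability $1/s_0$, and

$$\mathbb E_k(z^{k+1}-z)=\frac{\hat z-z}{s_0},\qquad \mathbb E_k\|T(z^{k+1}-z)\|^2\le\frac{8M}{s_0^2}\|\hat z-z\|^2.$$

Since $D(\mathbf p^{k+1})=\|w-\frac{s_0}sT(z^{k+1}-z)\|^2$, it follows that

$$\mathbb E_kD(\mathbf p^{k+1})\le\|w\|^2+\Phi(\hat z).\tag{3.11}$$

Moreover,

$$\|w\|^2-\frac2s\langle w,T(a-z)\rangle\le\Big\|w-\frac1sT(a-z)\Big\|^2=D\Big(\Big(1-\frac1s\Big)\mathbf p^k+\frac1s\mathbf q\Big)\le\Big(1-\frac1s\Big)D(\mathbf p^k)+\frac1sD(\mathbf q).\tag{3.12}$$

The sampling rule also gives

$$\|a-z\|^2-\|a-\hat z\|^2=s_0\big(\|a-z\|^2-\mathbb E_k\|a-z^{k+1}\|^2\big).$$

*Summation.* Put $d_k=\mathbb ED(\mathbf p^k)-D(\mathbf q)$. Combining the last identity with (3.10)–(3.12), we obtain

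$$s_k^2d_{k+1}+8Ms_0\,\mathbb E\|a-z^{k+1}\|^2\le(s_k^2-s_k)d_k+8Ms_0\,\mathbb E\|a-z^k\|^2.$$

For $k\ge1$ we have $s_k^2-s_k=s_{k-1}^2$, so this inequality telescopes, regardless of the signs of the $d_k$. As $z^0=0$ and $d_0\le\|g\|^2$,

$$s_{k-1}^2d_k\le(s_0^2-s_0)\|g\|^2+8Ms_0\,\mathcal N.$$

Finally, $s_{k-1}\ge s_0+(k-1)/2\ge(k+s_0)/2$. Taking $k=ns_0$ gives (3.9). □

### 3.3. Proof of Theorem 3.2

Let $f=\operatorname{div}\mathbf p$; we may assume $f\neq0$. By Lemma 3.2 we may also assume that $|\mathbf p|\le\mu$, where $0<\mu\le\min\{1,C\|f\|\}$.

**Step I: extension to the torus.** Define $\tilde{\mathbf p}(y)=R'(y)\mathbf p(Ry)$ and $\tilde f=f\circ R$. Both are periodic. Since $\mathbf p\in H_0(\operatorname{div};\Omega)$, integration by parts on each of the four copies of $\Omega$ in $\mathbb T$ shows that $\operatorname{div}\tilde{\mathbf p}=\tilde f$. Also $\|\tilde f\|_{L^2(\mathbb T)}=2\|f\|$.

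**Step II: splitting in direction.** For (a), apply Lemma 3.1 to $\tilde{\mathbf p}$ and the sets $\mu Z_j$. The last inequality in (2.3) is preserved under convex combinations and limits. We therefore obtain fields $\mathbf q_j$ on $\mathbb T$ with

$$\begin{gathered}\mathbf q_j\in\mu Z_j,\qquad \sum_j|\mathbf q_j\cdot\mathbf e_j^\perp|\le\mu(1-\cos\beta),\\ \sum_j\operatorname{div}\mathbf q_j=\tilde f,\qquad \Big\|\sum_j|\operatorname{div}\mathbf q_j|\Big\|_{L^2(\mathbb T)}\le2\sqrt2\,\|f\|.\end{gathered}\tag{3.13}$$

For (b), let $\nu=M/m$ and $c_m=\cos\frac\pi{2m}=\cos\nu\beta$. Divide the indices $j$ into the $\nu$ residue classes modulo $\nu$. Each class consists of $m$ equally spaced directions. By (2.3), with $m$ in place of $M$ and after a rotation, the segments $\{t\mathbf e_j:|t|\le\mu\sin\nu\beta\}$ of one class add up to a set containing $c_m\mu B$.

Apply Lemma 3.1 to $c_m\tilde{\mathbf p}$ once for each class, and divide all the resulting fields by $\nu$. Since $\sin\nu\beta\le\nu\sin\beta$, we obtain

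$$\mathbf q_j\in\mu I_j,\qquad \sum_j\operatorname{div}\mathbf q_j=c_m\tilde f,\qquad \sum_j\|\operatorname{div}\mathbf q_j\|^2_{L^2(\mathbb T)}\le\nu\cdot\frac{8\|f\|^2}{\nu^2}=\frac{8m}M\|f\|^2.\tag{3.14}$$

**Step III: symmetrization.** Each $\omega\in G$ acts on $\mathbb T$, leaves $\tilde f$ invariant, and permutes the lines $\mathbb R\mathbf e_j$. Write $\omega\mathbf e_j=\pm\mathbf e_{\omega(j)}$. Then $\omega Z_{\omega(j)}=Z_j$ and $\omega I_{\omega(j)}=I_j$.

It follows that the family $\big(\omega\mathbf q_{\omega(j)}(\omega y)\big)_j$ again satisfies (3.13), respectively (3.14). These conditions are convex, so we may replace $(\mathbf q_j)_j$ by the average of the four families.

The sum $\mathbf q=\sum_j\mathbf q_j$ now satisfies $\mathbf q(\omega y)=\omega\mathbf q(y)$. If $Ry=x$, then $y=R'(y)x$ in $\mathbb T$, and so $R'(y)\mathbf q(y)=\mathbf q(x)$. Therefore

$$F(\chi\mathbf q)=\mathbf q\quad\text{in }\Omega.\tag{3.15}$$

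**Step IV: splitting in position.** Regard the $\mathbf q_j$ as periodic fields on $\mathbb R^2$, and set $\mathbf q_{j,i}=\theta_{j,i}\mathbf q_j\in K_{j,i}$. Their sum is $\chi\mathbf q$. By (3.15), $\operatorname{div}F\sum\mathbf q_{j,i}$ equals $f$ in case (a) and $c_mf$ in case (b).

For $\delta>0$, the gradient $\nabla t_{j,i}$ is parallel to $\mathbf e_j^\perp$, and $\sum_i|\nabla t_{j,i}|=2/\delta$ a.e. The product rule gives, in $\Omega'$,

$$\sum_i|\operatorname{div}\mathbf q_{j,i}|\le|\operatorname{div}\mathbf q_j|+\frac{\sqrt2}L\,\mu\beta+\frac2\delta|\mathbf q_j\cdot\mathbf e_j^\perp|.\tag{3.16}$$

For $\delta=0$ the last term is absent.

In case (a), sum (3.16) over $j$. Using (3.13), $M\beta=\pi/2$ and $1-\cos\beta\le\pi^2/(8M^2)$, we find

$$\Big\|\sum_{j,i}|\operatorname{div}\mathbf q_{j,i}|\Big\|_{L^2(\Omega')}\le2\sqrt2\,\|f\|+2|\Omega|^{1/2}\mu\Big(\frac{\pi}{\sqrt2\,L}+\frac{\pi^2}{4\delta M^2}\Big).$$

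Since $|\Omega|^{1/2}\le CL$ and $\mu\le C\|f\|$, this is (3.3).

In case (b), the last term of (3.16) vanishes. Squaring, integrating and using (3.14) gives

$$\sum_{j,i}\|\operatorname{div}\mathbf q_{j,i}\|^2_{L^2(\Omega')}\le\frac{16m}M\|f\|^2+\frac{4\pi^2\mu^2|\Omega|}{ML^2}\le C\frac mM\|f\|^2.$$

This is (3.4). □

### 3.4. Proof of Theorem 3.1 for Algorithm I

For both algorithms, feasibility is part of Lemma 3.3, and the bound $\mathbb E\|u^n-u^*\|^2\le\zeta_n$ follows from (1.3).

Apply Theorem 3.2 to $\mathbf p^*$, and recall that $\|\lambda\operatorname{div}\mathbf p^*\|\le\|g\|$. In the notation of Lemma 3.3, we obtain two kinds of comparison fields. If $\delta M^2\ge L$, part (a) gives

$$D(\mathbf q)=D(\mathbf p^*),\qquad \mathcal N\le C\|g\|^2.\tag{3.17}$$

In part (b), convexity gives $D(\mathbf q)=D(c_m\mathbf p^*)\le c_mD(\mathbf p^*)+(1-c_m)\|g\|^2$. Thus, for every $\delta$ and every admissible $m$,

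$$D(\mathbf q)\le D(\mathbf p^*)+\frac{\pi^2}{8m^2}\|g\|^2,\qquad \mathcal N\le C\frac mM\|g\|^2.\tag{3.18}$$

For Algorithm I we have $s_0=1$, so (3.9) reads $D(\mathbf p^n)\le D(\mathbf q)+32M\mathcal Nn^{-2}$. Inserting (3.17) and (3.18) gives

$$\zeta_n\le C\|g\|^2Mn^{-2}\qquad\text{if }\delta M^2\ge L,\tag{3.19}$$

$$\zeta_n\le C\|g\|^2\big(m^{-2}+mn^{-2}\big)\qquad\text{for all }\delta\text{ and all admissible }m.\tag{3.20}$$

The choice $m=M$ in (3.20) is the counterpart of (3.19) for part (ii).

It remains to obtain $n^{-4/3}$. Let $m\ge2$ be the smallest power of two with $m\ge n^{2/3}$, so that $m\le2n^{2/3}$. If $m\le M$, then (3.20) gives $\zeta_n\le C\|g\|^2n^{-4/3}$. If $m>M$, then $Mn^{-2}\le2n^{-4/3}$, and the bounds already proved suffice. □

### 3.5. Proof of Theorem 3.1 for Algorithm II

Now $s_0=M$, and (3.9) gives

$$\mathbb ED(\mathbf p^{nM})\le D(\mathbf q)+\frac{4(\|g\|^2+8\mathcal N)}{(n+1)^2}.$$

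Part (i) follows from (3.17). Part (ii) follows from (3.18) with $m=M$. □

## 4. SUB-PROBLEMS AND EXAMPLES

### 4.1. Sub-problems of the dual model

Problem (2.7) has the form $\min_{\mathbf q\in K_{j,i}}\|\lambda\operatorname{div}\mathbf q-b\|^2_{L^2(S_{j,i})}$ with $b$ given. It is a dual ROF problem on one strip. Compared with the sub-problems of [7], the disc of radius $\theta_{j,i}$ is replaced by the lens $\theta_{j,i}Z_j$.

For $\delta=0$, write $\mathbf q=\phi\,\mathbf e_j$. Then $\operatorname{div}\mathbf q$ is the derivative $\phi'$ along $\mathbf e_j$, and on almost every chord of $\Omega'$ in that direction we must solve

$$\min\Big\{\int(\lambda\phi'-b)^2\,dt:\ |\phi|\le\chi\sin\beta\Big\}.\tag{4.1}$$

This is a taut-string problem in a tube of variable width [1, 10]. By Corollary 3.1, $O(\varepsilon^{-2})$ sweeps of (4.1) solve the isotropic model to root mean square error $\varepsilon\|g\|$, for all $g\in L^2(\Omega)$ and all $\lambda>0$.

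### 4.2. Lower bounds

We first show that long subdomains alone do not give stability, and that the number of directions in (3.3) cannot be reduced.

**Proposition 4.1.** *(i) Let $\{\theta_l\}\subset H^1(\Omega)$ be a finite partition of unity with $\theta_l\ge0$ and $|\{\theta_l>0\}|\le A\le|\Omega|/8$. The shapes of these sets are arbitrary. There is $\mathbf p\in K$ with $\operatorname{div}\mathbf p\ne0$ such that any $\mathbf q_l\in H_0(\operatorname{div};\Omega)$ with $|\mathbf q_l|\le\theta_l$ and $\sum_l\operatorname{div}\mathbf q_l=\operatorname{div}\mathbf p$ satisfy*

$$\Big\|\sum_l|\operatorname{div}\mathbf q_l|\Big\|\ge c\,\frac L{\sqrt A}\,\|\operatorname{div}\mathbf p\|.$$

*(ii) Let $0<\delta\le L$. There is $\mathbf p\in K$ with $\operatorname{div}\mathbf p\ne0$ such that any $\mathbf q_{j,i}\in K_{j,i}$ with $\operatorname{div}F\sum\mathbf q_{j,i}=\operatorname{div}\mathbf p$ satisfy*

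$$\Big\|\sum_{j,i}|\operatorname{div}\mathbf q_{j,i}|\Big\|_{L^2(\Omega')}\ge c\Big(1+\frac L{\delta M^2}\Big)\|\operatorname{div}\mathbf p\|.$$

*Proof.* Let $Q=\prod_l(L_l/4,3L_l/4)$ and

$$\mathbf p(x)=\min\Big\{1,\frac{4x_1}{L_1},\frac{4(L_1-x_1)}{L_1}\Big\}\,\mathbf e_0,\qquad \mathbf e_0=(1,0).$$

Then $\|\operatorname{div}\mathbf p\|^2=8L_2/L_1$. Suppose that $\mathbf p'\in K$ has the same divergence. Test both fields against $x_1$ truncated to $[L_1/4,3L_1/4]$. This shows that $\mathbf p'\cdot\mathbf e_0$ has mean one on the band $L_1/4<x_1<3L_1/4$. Hence $\mathbf p'=\mathbf e_0$ a.e. on that band, and in particular on $Q$.

(i) Each $\theta_l$ vanishes on at least half of $Q$. The Sobolev–Poincaré inequality gives

$$\int_Q\theta_l\le\sqrt A\,\|\theta_l\|_{L^2(Q)}\le C\sqrt A\int_Q|\nabla\theta_l|.$$

Sum over $l$. After exchanging the coordinates if necessary, we have $\int_Q\sum_l|\partial_1\theta_l|\ge c|Q|/\sqrt A$.

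Since $\sum_l\mathbf q_l=\mathbf e_0$ on $Q$ and $|\mathbf q_l|\le\theta_l$, we must have $\mathbf q_l=\theta_l\mathbf e_0$ there. Thus $\operatorname{div}\mathbf q_l=\partial_1\theta_l$ on $Q$, and the Cauchy–Schwarz inequality finishes the proof.

(ii) For a.e. $x\in Q$,

$$1=\sum_{Ry=x}\sum_{j,i}R'(y)\mathbf q_{j,i}(y)\cdot\mathbf e_0\le\sum_{Ry=x}\sum_{j,i}\theta_{j,i}(y)h_j(\mathbf e_0)=1.$$

Equality therefore holds in every term. Take $y=x$ and $j=M/2$, for which $\mathbf e_j=(0,1)$. We obtain $\mathbf q_{j,i}=(1-\cos\beta)\theta_{j,i}\mathbf e_0$ on $Q$.

On $Q$ we have $\chi\ge9/16$ and $|\partial_1\chi|\le1/L\le1/\delta$. Hence

$$\sum_i|\operatorname{div}\mathbf q_{j,i}|\ge(1-\cos\beta)\Big(\frac{2\chi}\delta-|\partial_1\chi|\Big)\ge\frac c{\delta M^2}\quad\text{on }Q.$$

This gives the term $L/(\delta M^2)$. The term $1$ follows from $\|Fa\|\le2\|a\|$. □

**Remark 4.1.** For the algorithms of [7] on subdomains of diameter at most $H$, no rate can be uniform in both $\lambda$ and $H$. Let $g$ be the indicator function of $\{x_1>L_1/2\}$ and let $\lambda\ge L_1/4$, so that $u^*\equiv1/2$. Start from $\mathbf p^0=0$. A local minimization does not change the image on a subdomain where it vanishes. After $k$ rounds of local solves, the image therefore still vanishes on $\{x_1<L_1/2-kH\}$. The error is at least $\|g\|/3$ for all $k\le L_1/(4H)$.

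## 5. CONCLUSION

On a rectangle, a unit decomposition in both position and direction gives one-level DDMs for the isotropic ROF model whose rates do not depend on $\lambda$, on the overlap, or on the number of subdomains. The order $(L/\delta)^{1/2}$ for the number of directions is necessary and sufficient for the stability of this decomposition. Stability cannot be obtained from a scalar partition of unity with small subdomains.

Our results concern the continuous model with exact local solves, and we report no numerical experiments. They do not apply directly to the forward-difference discretization. We also do not claim that the exponents in Theorem 3.1 are optimal. Estimate (3.3) is stronger than the sum-of-squares bound used in the convergence proof. This suggests that a parallel method with pointwise adaptive relaxation might improve $n^{-2/3}$ to nearly $n^{-1}$, which we leave open.
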